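# Reconstruction of a convex repulsion from the center of mass of a one-dimensional gas

Claude

*Autonomous unpublished manuscript*

**Abstract.** The variance of the center of mass of a one-dimensional Riesz gas depends on the trap only through the size of the cloud. We ask how much it retains of the interaction. For a pair potential that is convex, repulsive and locally integrable, we show that the macroscopic variance, known for cloud sizes up to $L$, determines the force at all distances below $L$. The reconstruction is explicit and continuous. Within this class the variance is a power of $L$ only for a Riesz gas, and it fixes the covariances of all smooth single-particle observables through relations that do not contain the interaction. Convergence of the $N$-particle variance to the macroscopic one is proved for uniformly convex traps, under regularity and growth conditions on both potentials, at inverse temperature $\beta\gg1/N$. The force can also be recovered in a single box with hard walls, from the response of the center of mass to a uniform field.

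## I. Introduction

Consider $N$ classical particles on a line, with Gibbs measure

$$
P\propto e^{-\beta H},\qquad H=\sum_{i<j}u(x_i-x_j)+N\sum_i V(x_i). \tag{1.1}
$$

The inverse temperature may depend on $N$. We assume only that $N\beta\to\infty$.

We call $u$ a *convex repulsion* if it is even and locally integrable, and if on $(0,\infty)$ it is convex, nonincreasing and not constant. We set $u(0)=u(0+)$, which may be infinite. The main example is the Riesz gas, with force

$$
-u'(x)=Jx^{-s-1},\qquad x>0,\quad -1\le s<1. \tag{1.2}
$$

Others are the screened potentials $e^{-|x|}|x|^{-s}$ with $0\le s<1$, the potential $-\ln\tanh|x|$, and sums of these.

Beenakker [1] found that the center of mass $M=N^{-1}\sum_i x_i$ of a Riesz gas occupying an interval of length $2r$ satisfies

$$
\beta N^2\,{\rm Var}\,M\to\frac{A_s}{J}\,r^{s+2},\qquad A_s=\frac{\sqrt\pi}{2\,\Gamma(\frac{1-s}{2})\,\Gamma(2+\frac s2)}, \tag{1.3}
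$$

whatever the shape of the trap. This is one case of a covariance formula that connects the Coulomb gas [2] with the log-gas. It has since been extended to higher cumulants [3] and diagonalized by Gegenbauer polynomials [4], by macroscopic arguments. Rigorous fluctuation theorems exist for the log-gas and its analytic perturbations [5], for the Riesz gas on a circle [6], and for confined Riesz gases with small $s>0$ at mesoscopic scales [7].

These works compute the fluctuations from the interaction. Here we go in the opposite direction: *does the center of mass determine the interaction?* One might expect that it does not, since in a harmonic trap the distribution of $M$ is independent of $u$. The size of the cloud does depend on $u$, however, and Eq. (1.3) suggests regarding the variance as a function $\chi(r)$ of that size.

In Sec. II we define $\chi$ for every convex repulsion and give conditions under which it is the limiting variance. We then show that $\chi$ determines all other covariances (Sec. III) and the force itself (Sec. IV). In Sec. V we obtain $\chi$ from the center of mass in one fixed box.

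The main tool is Krein's method of varying the interval in a convolution equation [8,9]. The closest earlier work is a note by Fourati [10], which sketches the construction of a Krein string from a symmetric Lévy process. The energy used below is the Dirichlet form of such a process, possibly killed, and our Eq. (3.1) corresponds to her differential system. We do not claim that equation as new. Combined with Krein's uniqueness theorem, it already points to the global version of Theorem 3(a). What we add is the fluctuation theorem for general convex repulsions, a self-contained local reconstruction with its continuity and its consequences for the gas, and the solution of the box problem. The spectral theory of strings is not used.

## II. Universal covariance

We write $\nu(f)=\int f\,d\nu$ and $I(\nu)=\iint u(x-y)\,\nu(dx)\,\nu(dy)$. A density fluctuation at fixed particle number has the form $-\xi'$, with energy ${\cal E}(\xi)=I(\xi'dx)$. Define

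$$
\sigma_r(f,f)=\sup_{\xi\in C_c^\infty(-r,r)}\Big[2\int f'\xi\,dx-{\cal E}(\xi)\Big],\qquad \chi(r)=\sigma_r(x,x). \tag{2.1}
$$

The bilinear form $\sigma_r(f,g)$ follows by polarization.

**Theorem 1.** *Let $u$ be a convex repulsion that is $C^2$ on $(0,\infty)$, and let $V\in C^2(\mathbb R)$ and $f\in C^1(\mathbb R)$. Suppose that, for some constants $c,C>0$,*

$$
z^2u''(z)\le C(1+|u(z)|+z^2),\qquad c\le V''\le C(1+|V|),\qquad f'^2\le C(1+|V|). \tag{2.2}
$$

*Then the empirical measure converges in probability to a density whose support is an interval. Choose the origin so that this interval is $[-r,r]$. For $F=\sum_i f(x_i)$,*

$$
\beta\,{\rm Var}\,F\to\sigma_r(f,f),
$$

*and $\sqrt\beta\,(F-\langle F\rangle)$ is asymptotically Gaussian. In particular, $\beta N^2\,{\rm Var}\,M\to\chi(r)$.*

The proof is in App. B. All the interactions listed in Sec. I satisfy the first condition in Eq. (2.2). Every $r>0$ occurs, for instance for $V=x^2/2\chi(r)$. The remaining theorems do not need Eq. (2.2).

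A convex repulsion is a superposition of triangles and a Coulomb term,

$$
u(x)=u(1)-|u'(\infty)|\,(|x|-1)+\int_0^\infty\big[(z-|x|)_+-(z-1)_+\big]\,u''(dz).
$$

With $\|\cdot\|$ the $L^2$ norm, this gives

$$
{\cal E}(\xi)=\int_{[0,\infty]}(1+z^{-2})\,\|\xi(\cdot+z)-\xi\|^2\,\omega(dz), \tag{2.3}
$$

$$
-u'(x+)=\int_{(x,\infty]}(1+z^{-2})\,\omega(dz). \tag{2.4}
$$

Here $\omega=z^2(1+z^2)^{-1}u''(dz)+|u'(\infty)|\,\delta_\infty$ has finite, nonzero mass $|\omega|$. The integrand of Eq. (2.3) is read as $2\|\xi\|^2$ at $z=\infty$ and as $\|\xi'\|^2$ at $z=0$.

In Secs. III and IV we also admit an atom of $\omega$ at $0$, which adds a *contact term* $\omega(\{0\})\,\delta(x)$ to $u$. Every nonzero finite measure on the compact set $[0,\infty]$ then defines an interaction.

Let ${\cal F}_r$ be the space of $\xi\in L^2$ that vanish outside $(-r,r)$ and have finite energy (2.3). The following facts are proved in App. A.

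**Lemma 1.** *(a) ${\cal F}_r$ is a Hilbert space under ${\cal E}$, in which $C_c^\infty(-r,r)$ is dense. The relation ${\cal E}(G_r\phi,\xi)=\int\phi\xi$ defines a bounded Green operator $G_r:L^2\to{\cal F}_r$, and $\sigma_r(f,g)=\int f'G_rg'$.*

*(b) With an absolute constant $c_0>0$,*

$$
c_0\,\frac{r^3}{1+r^2}\le|\omega|\,\chi(r)\le r(1+4r^2). \tag{2.5}
$$

*(c) If $\omega_n\to\omega\ne0$ weakly and $r_n\to r>0$, then the Green operators converge weakly on $L^2$.*

## III. Covariance from the center of mass

A dot denotes the derivative with respect to the half-length of the interval.

**Theorem 2.** *For any convex repulsion, with or without a contact term, $\chi$ is convex, $\chi(0+)=0$, and the right derivative $h=\chi'$ is positive. There are probability measures $\mu_r$ on $[-r,r]$ such that, for $f,g\in C^2$,*

$$
\mu_r(f)=f(0)+\int_0^r\frac{dt}{h(t)}\int_0^t h(t')\,\mu_{t'}(f'')\,dt', \tag{3.1}
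$$

$$
\sigma_r(f,g)=\int_0^r\big[\mu_t(f')\,\mu_t(g')+\dot\mu_t(f)\,\dot\mu_t(g)\big]\,h(t)\,dt. \tag{3.2}
$$

The interaction enters only through $\chi$. For polynomials, Eq. (3.1) is a recursion that lowers the degree by two, so it terminates.

*Proof. Step 1: regular interactions.* Call $u$ *regular* if $\omega$ consists of a density in $C_c^\infty(0,\infty)$ and a positive atom at $\infty$. Such measures are weakly dense. In this case

$$
T\xi:=-u''*\xi=\kappa\xi-k*\xi,
$$

where $k\ge0$ is smooth and even, and $\kappa=2|u'(0+)|>\int k$. The Neumann series gives $G_r=\kappa^{-1}(1+\gamma_r)$ on $(-r,r)$. The kernel $\gamma_r(x,y)$ is nonnegative, symmetric, and smooth in all three variables, and $\gamma_r(\cdot,y)=G_r[k(\cdot-y)]$.

Introduce two positive measures on $[-r,r]$,

$$
e^\pm=\kappa^{-1}\big[\delta_{\pm r}+\gamma_r(x,\pm r)\,dx\big].
$$

They are mirror images, with common mass $q=q(r)$, and

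$$
Te^\pm=\delta_{\pm r}\ \text{ on }[-r,r],\qquad Te^\pm=-k*e^\pm\ \text{ outside}. \tag{3.3}
$$

For continuous $\phi$, the function $\xi=G_r\phi$ has boundary values $\xi(\pm r)=e^\pm(\phi)$.

*Step 2: variation of the interval.* Differentiation of the equation $\kappa\xi-k*\xi=\phi$ with respect to $r$ gives $\dot\xi=\sum_\pm\gamma_r(\cdot,\pm r)\,\xi(\pm r)$. Hence

$$
\dot\sigma_r(f,g)=\kappa\sum_\pm e^\pm(f')\,e^\pm(g'),\qquad h=2\kappa q^2. \tag{3.4}
$$

Let $\tau=G_r1$. Differentiation of its equation with respect to $x$ gives $\tau'=-q[\gamma_r(\cdot,r)-\gamma_r(\cdot,-r)]$ inside the interval. Including the jumps of $\tau$ at $\pm r$, we have

$$
-\tau'=\kappa q\,(e^+-e^-). \tag{3.5}
$$

*Step 3: the measures $\mu_r$.* Put $\mu_r=(e^++e^-)/2q$ and $U_r=u*\mu_r$. By Eq. (3.3) and symmetry, $U_r$ equals a constant $W(r)$ on $[-r,r]$, while

$$
U_r'(x)=-\frac{{\rm sign}\,x}{2q}+O(|x|-r)\qquad\text{for }|x|>r.
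$$

If $\xi=G_rf'$, then $f+u'*\xi$ is constant on $[-r,r]$. For $t<r$ it follows that

$$
\mu_r(f)-\mu_t(f)=-\int_{t<|x|<r}U_t'\,\xi\,dx.
$$

The symmetry $\mu_r(U_t)=\mu_t(U_r)$ gives

$$
W(r)-W(t)=\int_{t<|x|\le r}[U_t-W(t)]\,d\mu_r.
$$

Divide both identities by $r-t$ and let $t\uparrow r$. The two atoms of $\mu_r$ have total mass $1/\kappa q$, so

$$
\dot\mu_r(f)=\frac{e^+(f')-e^-(f')}{2q},\qquad \dot W=-\frac1h. \tag{3.6}
$$

Thus $e^\pm(f')=q[\mu_r(f')\pm\dot\mu_r(f)]$, and Eq. (3.4) integrates to Eq. (3.2). Equations (3.4)–(3.6) also give

$$
h(r)\,\dot\mu_r(f)=\int f''\tau\,dx=\sigma_r(f',x)=\int_0^r h(t)\,\mu_t(f'')\,dt,
$$

which is Eq. (3.1).

*Step 4: convexity.* The potential of $\mu_r$ is constant on $[-r,r]$, and $I\ge0$ on neutral measures. Hence $W(r)$ is the minimum of $I$ over probability measures on $[-r,r]$.

Since $u$ is convex on $[0,\infty)$, the energy $I$ is a convex function of the quantile function of the measure. This is McCann's displacement convexity [11]. Averaging the quantile functions of $\mu_r$ and $\mu_t$ shows that $W$ is convex. By Eq. (3.6), $h$ is nondecreasing.

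*Step 5: general interactions.* Take regular $\omega_n\to\omega$. By Lemma 1, $\chi_n\to\chi$ pointwise. So $\chi$ is convex, $\chi(0+)=0$, and $h(t)\ge\chi(t)/t>0$. Convexity implies that $h_n\to h$ almost everywhere, boundedly on bounded intervals. It also gives

$$
|\dot\mu^{(n)}_t(f)|\le\frac{\chi_n(t)}{h_n(t)}\max_{[-t,t]}|f''|\le t\max_{[-t,t]}|f''|.
$$

Dominated convergence in Eq. (3.1), with induction on the degree, shows that all moments of $\mu_r^{(n)}$ converge. These measures therefore have a weak limit $\mu_r$. Dominated convergence then yields Eqs. (3.1) and (3.2) for all $f,g\in C^2$. ∎

As an application take $f=x^2$, which measures the width of the cloud. Equation (3.1) gives $\mu_t(x)=0$ and $\dot\mu_t(x^2)=2\chi(t)/h(t)$, so

$$
\sigma_r(x^2,x^2)=4\int_0^r\frac{\chi(t)^2}{\chi'(t)}\,dt. \tag{3.7}
$$

This relation between two variances is the same for every convex repulsion. For the Riesz gas it gives

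$$
\frac{\sigma_r(x^2,x^2)}{\chi(r)}=\frac{4r^2}{(s+2)(s+4)},
$$

in agreement with Ref. [4].

## IV. Reconstruction of the interaction

**Theorem 3.** *Let $u,v,u_n$ be convex repulsions, with contact terms allowed, and let $0<R\le\infty$.*

*(a) $\chi_u=\chi_v$ on $(0,R)$ if and only if $u-v$ is constant on $(-2R,2R)$.*

*(b) If $\chi_{u_n}\to\chi_u$ pointwise on $(0,R)$, then $u_n'(x+)\to u'(x)$ at every $x\in(0,2R)$ where $u$ is differentiable.*

*Proof.* (a) The "if" part follows from Eq. (2.1). For the converse, fix $r<R$. Theorem 2 computes $\sigma_r(f,f)$ from $\chi$ for every polynomial $f$, by finitely many integrations. For $\xi\in{\cal F}_r$,

$$
2\int f'\xi\,dx-\sigma_r(f,f)={\cal E}(\xi)-{\cal E}(\xi-G_rf').
$$

The functions $G_rf'$ are dense in ${\cal F}_r$, because any element orthogonal to all of them has vanishing moments. Hence

$$
{\cal E}(\xi)=\sup_{f\ \rm polynomial}\Big[2\int f'\xi\,dx-\sigma_r(f,f)\Big]. \tag{4.1}
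$$

Polarization gives ${\cal E}(\xi_1,\xi_2)=-\int\xi_1\,(u''*\xi_2)$ for all test functions in $(-r,r)$. This determines the distribution $u''$ on $(-2r,2r)$. Since $u$ is even, it is determined there up to a constant.

(b) By Eq. (2.5), the masses $|\omega_n|$ are bounded above and away from zero. Every subsequence thus has a nonzero weak limit point $\omega_\infty$. By Lemma 1(c), its variance function equals $\chi_u$ on $(0,R)$. By part (a), its force equals $-u'$ on $(0,2R)$. If $u$ is differentiable at $x$, then $\omega_\infty$ has no atom at $x$, and Eq. (2.4) passes to the limit. ∎

We obtain a converse to Eq. (1.3).

**Corollary.** *Let $u$ be a convex repulsion without a contact term.*

*(a) If $\chi(r)$ is proportional to $r^{s+2}$ on $(0,R)$ for some real $s$, then $-1\le s<1$ and the force has the Riesz form (1.2) on $(0,2R)$.*

*(b) Let $-1\le s<1$. If $\chi(r)\sim A_sr^{s+2}/J$ as $r\to0$ or as $r\to\infty$, then $-u'(x+)\sim Jx^{-s-1}$ in the same limit.*

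*(c) $\sigma_r(x^2,x^2)\le\frac43r^2\chi(r)$, with equality if and only if the force is constant on $(0,2r)$.*

*Proof.* The potential $\ell^su(\ell x)$ has variance function $\ell^{-s-2}\chi(\ell r)$. So the Riesz force gives a pure power, whose coefficient is the one in Eq. (1.3) [1,12]. A pure contact term gives a multiple of $r^3$.

In (a), convexity excludes $s<-1$ and Eq. (2.5) excludes $s>1$. Theorem 3(a) excludes $s=1$ and identifies the force in the remaining cases.

For (b), apply Theorem 3(b) to $\ell^su(\ell x)$ at $x=1$. Kasahara [13] used this rescaling argument for strings.

For (c), convexity gives $\chi(t)^2/h(t)\le t\chi(t)\le t^2\chi(r)/r$ in Eq. (3.7). Equality holds exactly when $\chi$ is linear on $(0,r)$, and then (a) applies. ∎

Convexity cannot be replaced in Theorem 3 by positivity of the energy on the interval. Consider the repulsive force

$$
-u'(x)=1\quad(0<x<1),\qquad -u'(x)=1+2e^{1-x}\quad(x>1).
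$$

Let $\xi$ be supported in $(0,1+\ell)$ with $0<\ell<1$, and put $p(x)=\int_0^xe^{y-x}\xi(y)\,dy$, so that $\xi=p+p'$. Let $\tilde\xi$ equal $p$ on $(0,\ell)$, $\xi$ on $(\ell,1)$, and $\xi(x)+p'(x-1)$ on $(1,1+\ell)$. Then

$$
{\cal E}(\xi)=2\|\xi\|^2+4\int_0^\ell p'(x)\,\xi(x+1)\,dx=2\|\tilde\xi\|^2+2p(\ell)^2,\qquad \int\tilde\xi=\int\xi.
$$

Every test function $\tilde\xi$ that vanishes near $\ell$ and $1$ arises in this way, with $p(\ell)=0$. Equation (2.1) therefore gives $\chi(r)=r$ for all $r<1$. This is the Coulomb value, although the two forces differ on $(1,2)$. The example concerns the variational quantity (2.1), since Theorem 1 does not apply to it.

## V. Center of mass between hard walls

So far the data came from a family of traps. We now keep one box $[-R,R]$ fixed and apply a uniform field, $V(x)=-\lambda x$.

**Theorem 4.** *For any convex repulsion without a contact term, and any $\lambda\ge0$,*

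$$
\langle M\rangle_\lambda\to m(\lambda)=\int_0^R\min\{1,\lambda\chi'(t)\}\,dt. \tag{5.1}
$$

*Conversely, for $0<r<R$,*

$$
\chi(r)=\max_{\lambda>0}\frac{m(\lambda)-R+r}{\lambda}. \tag{5.2}
$$

*The function $m$ therefore determines the force on $(0,2R)$.*

*Proof.* By Lemma 2 in App. B, $m(\lambda)$ is the mean of the probability measure on $[-R,R]$ that minimizes $\frac12I(\nu)-\lambda\nu(x)$. A measure is the minimizer if $u*\nu-\lambda x$ is constant on its support and no smaller elsewhere in the box.

First let $u$ be regular. If $\lambda h(r)\le1$, Eq. (3.5) shows that

$$
\nu_r=\mu_r-\lambda\tau'=\frac{(1+\lambda h)\,e^++(1-\lambda h)\,e^-}{2q}
$$

is a probability measure. Its mean is $\lambda\chi(r)$, and $u*\nu_r-\lambda x$ is constant on $[-r,r]$. There are three cases.

1. If $\lambda h(R)\le1$, the minimizer is $\nu_R$.
2. If $\lambda h(r)=1$ for some $r<R$, then $\nu_r=e^+/q$. By Eq. (3.3), $u*\nu_r-\lambda x$ is convex on $(-\infty,r)$, so it is no smaller to the left of $-r$. The minimizer is $\nu_r$ translated by $R-r$.
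3. Otherwise $\lambda\ge1/h(0+)=|u'(0+)|$, and the minimizer is $\delta_R$.

Since $h$ is nondecreasing, each case gives Eq. (5.1).

For general $u$, restrict $\omega$ to $(\epsilon,\infty]$, which replaces $u$ on $(0,\epsilon)$ by a tangent line. Then approximate by a regular measure supported in $(\epsilon/2,\infty]$. This second step changes the potential arbitrarily little on $[-2R,2R]$. We obtain regular $u_n$ with $\omega_n\to\omega$ such that, for every constant $B$,

$$
\min(u,B)-o(1)\le u_n\le u+o(1)\qquad\text{uniformly on }[-2R,2R].
$$

These bounds imply that every weak limit point of the minimizers for $u_n$ is the minimizer for $u$. Since $h_n\to h$ almost everywhere, Eq. (5.1) follows.

Finally, Eq. (5.1) gives $m(\lambda)\le\lambda\chi(r)+R-r$, with equality at $\lambda=1/h(r)$. This is Eq. (5.2), and Theorem 3 completes the proof. ∎

The field need not actually be applied. Integration over $\lambda$ gives

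$$
\frac1{\beta N^2}\ln\big\langle e^{\beta N^2\lambda M}\big\rangle_0\to\int_0^\lambda m(\lambda')\,d\lambda',
$$

so the large deviations of $M$ in the field-free box already determine the force.

As a check, take the log-gas with $J=R=1$, for which $h(t)=t$. Then $m=\lambda/2$ for $\lambda\le1$ and $m=1-1/(2\lambda)$ for $\lambda\ge1$. These are the two branches of the Gross–Witten–Wadia solution [14].

## VI. Conclusion

For a convex repulsion, the universal variance of the center of mass loses the shape of the trap but retains the whole force law. Clouds up to a given size determine the force up to that distance, and a single box carries the same information. The power law of Ref. [1] characterizes the Riesz gas within this class.

We have not given a rate in Theorem 3(b). Between hard walls we have treated the mean response and the exponential moments of $M$, but not the limit of its variance. The Riesz potentials with $-2<s<-1$ are not convex and lie outside our results.

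## Appendix A: Green operator

We prove Lemma 1. For $\xi\in{\cal F}_r$ and $n=\lceil2r/z\rceil$, the functions $\xi$ and $\xi(\cdot+nz)$ do not overlap. Hence $2\|\xi\|^2\le n^2\|\xi(\cdot+z)-\xi\|^2$. Since $n^2\le(1+4r^2)(1+z^{-2})$, we obtain the first of the bounds

$$
\frac{2|\omega|}{1+4r^2}\,\|\xi\|^2\le{\cal E}(\xi)\le|\omega|\big(4\|\xi\|^2+\|\xi'\|^2\big). \tag{A1}
$$

The second is immediate from Eq. (2.3). Completeness follows from Eq. (A1) and Fatou's lemma, and $G_r$ exists by the Riesz representation theorem.

For density, use a smooth cutoff to split $\xi$ into two pieces, each vanishing near one end point. Both have finite energy. Translate them slightly inward and mollify. These operations converge in ${\cal E}$ by dominated convergence. This proves (a).

Part (b) follows from Eq. (A1) and $\chi(r)=\sup_\xi(\int\xi)^2/{\cal E}(\xi)$, using a rescaled bump function for the lower bound.

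For (c), the integrand of Eq. (2.3) is continuous on $[0,\infty]$ when $\xi$ is a test function. Hence ${\cal E}_n(\xi)\to{\cal E}(\xi)$. With $\xi_n=G^{(n)}_{r_n}\phi$, the variational formula gives $\liminf\int\phi\,\xi_n\ge\int\phi\,G_r\phi$.

Conversely, $\xi_n$ is bounded in $L^2$. Pass to a subsequence with weak limit $\xi$. For a mollifier $\eta$ we have $\xi_n*\eta\to\xi*\eta$ in $H^1$, so

$$
{\cal E}(\xi*\eta)=\lim{\cal E}_n(\xi_n*\eta)\le\liminf{\cal E}_n(\xi_n).
$$

By Fatou's lemma the same bound holds for ${\cal E}(\xi)$. Therefore

$$
\limsup\int\phi\,\xi_n=\limsup\Big[2\int\phi\,\xi_n-{\cal E}_n(\xi_n)\Big]\le2\int\phi\,\xi-{\cal E}(\xi)\le\int\phi\,G_r\phi.
$$

Polarization gives (c). ∎

## Appendix B: Large-$N$ limit

### 1. Law of large numbers

Put ${\cal I}(\nu)=\frac12I(\nu)+\nu(V)$. For two probability measures with finite ${\cal I}$, the triangle decomposition gives $I(\nu-\nu')={\cal E}(\xi)$, where $\xi$ is the difference of their distribution functions. So ${\cal I}$ is strictly convex. In particular, $\nu$ is the unique minimizer if $u*\nu+V$ attains its minimum throughout the support of $\nu$. In a box a minimizer exists by compactness and lower semicontinuity.

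The next lemma is standard [15]. We include the argument because we need the uniform integrability.

**Lemma 2.** *Let $V$ be as in Theorem 1 or Theorem 4, and suppose that ${\cal I}$ has a compactly supported minimizer $\nu_*$. Then $L_N=N^{-1}\sum_i\delta_{x_i}\to\nu_*$ in probability, and $|u(x_1-x_2)|+|V(x_1)|$ is uniformly integrable.*

*Proof.* Let $K(x,y)=\frac12[u(x-y)+V(x)+V(y)]$. Since $u(x)\ge-C(1+|x|)$, we have $|u(x-y)|+|V(x)|+|V(y)|\le C(K+C)$.

Apply the Gibbs variational principle with reference measure proportional to $\prod_ie^{-V(x_i)}dx_i$ and trial measure $\nu^{\otimes N}$, where $\nu$ has a bounded, compactly supported density. Divide by $\beta N^2$. As $N\beta\to\infty$, this gives $\limsup\langle K(x_1,x_2)\rangle\le{\cal I}(\nu)$.

Such a $\nu$ is obtained by mixing the quantile function of $\nu_*$ with a small fraction of that of a uniform distribution. Displacement convexity then gives $\limsup\langle K\rangle\le{\cal I}(\nu_*)$.

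It follows that $L_N$ is tight. Testing with the bounded continuous functions $\min(K,B)$ shows that every limit in law has mean energy at most ${\cal I}(\nu_*)$, so it equals $\nu_*$. Finally,

$$
\limsup_N\langle(K-B)_+\rangle\le\iint(K-B)_+\,d\nu_*\,d\nu_*,
$$

which tends to zero as $B\to\infty$. ∎

### 2. Equilibrium density

From here on we assume the hypotheses of Theorem 1. Write $G$ and ${\cal F}$ for the Green operator and energy space of an interval $(a,b)=(y-r,y+r)$.

For $\phi\ge0$, the function $G\phi$ is nonnegative and increases with the interval. Moreover $-u''*G\phi\le\phi\,1_{(a,b)}$ as distributions on $\mathbb R$, with equality inside $(a,b)$. For regular interactions these facts follow from the Neumann series. They pass to the limit by Lemma 1(c), because $u_n''*\eta\to u''*\eta$ pointwise and boundedly for test functions $\eta$.

Compare $G1$ with the corresponding functions for larger and for smaller intervals, and average over the positions of those intervals. This gives, almost everywhere,

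$$
G1\le\frac{\chi(2r)}{2r},\qquad G1\ge\frac{\chi(\epsilon)}{2r}\ \text{ on }(a+2\epsilon,b-2\epsilon).
$$

So $\rho=GV''$ is bounded, and locally bounded away from zero in $(a,b)$.

The integrals $\int\rho$ and $\int V'\rho$ are continuous in $(y,r)$ by Lemma 1(c). The first lies between $c\chi(r)$ and $\chi(r)\max_{[a,b]}V''$, and $\chi$ increases from $0$ to $\infty$. The second has the sign of $y$ when $|y|$ is large and $r$ is bounded. The Poincaré–Miranda theorem, applied to a rectangle in the $(y,r)$ plane, therefore gives an interval with

$$
\int\rho=1,\qquad\int V'\rho=0.
$$

The function $\zeta=u*\rho+V$ is convex on $\mathbb R$ and affine on $(a,b)$. Its slope there is $\int\zeta'\rho=\int V'\rho=0$. The interaction drops out of this integral because $t\mapsto\int(u*\rho)(x+t)\,\rho(x)\,dx$ is even. Hence $\rho$ is the minimizer, and Lemma 2 applies. We shift the origin to $y$ and abbreviate $\sigma=\sigma_r(f,f)$.

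### 3. Elimination of the trap

Define

$$
Q(\psi)=\tfrac12\iint_{x\ne y}u''(x-y)\,[\psi(x)-\psi(y)]^2\rho(x)\rho(y)\,dx\,dy+\rho(V''\psi^2).
$$

We claim that

$$
\sigma=\sup_\psi\,[2\rho(f'\psi)-Q(\psi)], \tag{B1}
$$

whether $\psi$ ranges over $L^2(\rho)$ or over $C_c^\infty(a,b)$. The argument is a ground-state substitution, as in Ref. [16].

Let $\psi$ be bounded, with $Q(\psi)<\infty$. Writing arguments as subscripts,

$$
|\rho_x\psi_x-\rho_y\psi_y|\le\|\psi\|_\infty|\rho_x-\rho_y|+\sqrt{\rho_x\rho_y}\,|\psi_x-\psi_y|.
$$

Thus $\rho\psi\in{\cal F}$, and likewise $\rho\psi^2\in{\cal F}$. The identity

$$
(\rho_x\psi_x-\rho_y\psi_y)^2=\rho_x\rho_y(\psi_x-\psi_y)^2+(\rho_x-\rho_y)(\rho_x\psi_x^2-\rho_y\psi_y^2),
$$

together with ${\cal E}(\rho,\rho\psi^2)=\rho(V''\psi^2)$, gives ${\cal E}(\rho\psi)=Q(\psi)$. Truncation of $\psi$ does not increase $Q$, so the supremum over $L^2(\rho)$ is at most $\sigma$.

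Conversely, let $\xi\in C_c^\infty(a,b)$. Then $\psi=\xi/\rho$ is bounded and belongs to ${\cal F}$, because $\rho$ is bounded below on the support of $\xi$. Since $\rho$ is bounded above, $Q\le C{\cal E}$ on ${\cal F}$. By Lemma 1(a), $\psi$ can be approximated in $Q$ by test functions. As $Q(\psi)={\cal E}(\xi)$, this proves Eq. (B1).

### 4. Upper bound on the variance

Let $Q_N$ be $Q$ with $\rho$ replaced by $L_N$. On the convex set $x_1<\dots<x_N$, the Hessian of $H$ is positive definite, and its quadratic form at the vector $(\psi(x_i))_i$ is $N^2Q_N(\psi)$.

The Brascamp–Lieb inequality [17] states that, for a density proportional to $e^{-\beta H}$ on an open convex set with $\nabla^2H>0$,

$$
\beta\,{\rm Var}\,F\le\big\langle\nabla F\cdot(\nabla^2H)^{-1}\nabla F\big\rangle.
$$

In our notation,

$$
\beta\,{\rm Var}\,F\le\langle B_N\rangle,\qquad B_N=\max_\psi\,[2L_N(f'\psi)-Q_N(\psi)]\le L_N(f'^2)/c.
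$$

By Lemma 2, $B_N$ is uniformly integrable, and both $L_N\to\rho$ and $L_N(f'^2)\to\rho(f'^2)$ hold in probability. It is therefore enough to show that $\limsup B_N\le\sigma$ along deterministic configurations with these two limits.

The maximizers $\psi_N$ have bounded $L_N(\psi_N^2)$. Along a subsequence, $\psi_NL_N\to\psi\rho$ weakly for some $\psi\in L^2(\rho)$. The Cauchy–Schwarz inequality on the tails gives $L_N(f'\psi_N)\to\rho(f'\psi)$.

Bound each square in $Q_N$ from below by $w^2\ge2w\theta-\theta^2$. Here $\theta$ is a continuous, compactly supported function, vanishing near the diagonal in the double integral. The resulting expressions converge. Taking the supremum over $\theta$ gives $\liminf Q_N(\psi_N)\ge Q(\psi)$. Equation (B1) now yields

$$
\limsup\beta\,{\rm Var}\,F\le\sigma.
$$

### 5. Lower bound and Gaussian limit

For $\psi\in C_c^\infty(a,b)$ put

$$
D=\sum_i\psi(x_i)\,\partial_i,\qquad S=\beta DH-\sum_i\psi'(x_i).
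$$

The vector field $D$ is tangent to the planes $x_i=x_j$, so integration by parts gives $\langle S\Phi\rangle=\langle D\Phi\rangle$ without boundary terms. To justify this for $\Phi=S$, note that Eq. (2.2) implies $|zu'(z)|\le C(1+|u(z)|+|z|)$. At fixed $N$, both $S$ and $DS$ are then bounded by a multiple of $1+\sum_{i<j}|u(x_i-x_j)|+\sum_i|V(x_i)|$, which has moments of all orders.

Let $\hat F=\sqrt\beta\,(F-\langle F\rangle)$ and $\hat S=S/(N\sqrt\beta)$. Integration by parts, applied also with $\psi\psi'$ in place of $\psi$, gives

$$
\langle\hat S\hat F\rangle=\langle L_N(f'\psi)\rangle,\qquad
\langle\hat S^2\rangle=\langle Q_N(\psi)\rangle+\frac{\langle L_N(\psi'^2)\rangle}{N\beta}.
$$

The integrand of $Q_N(\psi)$ is continuous off the diagonal and, by Eq. (2.2), bounded by $C(K+C)$. Lemma 2 gives $\langle Q_N(\psi)\rangle\to Q(\psi)$. Hence

$$
0\le\langle(\hat F-\hat S)^2\rangle=\beta\,{\rm Var}\,F-[2\rho(f'\psi)-Q(\psi)]+o(1). \tag{B2}
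$$

This is a Cramér–Rao bound. With Eq. (B1) and the upper bound, it proves $\beta\,{\rm Var}\,F\to\sigma$.

The Gaussian limit follows by Stein's argument, used for the log-gas in Ref. [18]. Choose $\psi$ within $\epsilon$ of the supremum in Eq. (B1). Equation (B2) gives $\limsup\langle(\hat F-\hat S)^2\rangle\le\epsilon$, and therefore $|\rho(f'\psi)-\sigma|\le\sqrt{\sigma\epsilon}$. Moreover,

$$
\langle\hat Se^{it\hat F}\rangle=it\,\langle L_N(f'\psi)\,e^{it\hat F}\rangle.
$$

Since $\epsilon$ is arbitrary, $\varphi_N(t)=\langle e^{it\hat F}\rangle$ satisfies $\varphi_N'+\sigma t\varphi_N\to0$ locally uniformly. Thus $\varphi_N(t)\to e^{-\sigma t^2/2}$, which completes the proof of Theorem 1. ∎
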